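# AnchorCut: Near-Optimal One-Pass Convex Optimization under Bounded Effective Dimension and Dissimilarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce AnchorCut, a one-pass method for $\ell_2$-regularized stochastic convex optimization that evaluates at most two gradients per sample. Suppose that the mean loss is smooth, that its Hessian has effective dimension at most $d$ everywhere, and that the sample losses have dissimilarity at most $\tau$ on an initial sublevel set. Both quantities are measured at the regularization level $\mu$. We prove that AnchorCut finds an $\epsilon$-suboptimal point with probability $3/4$ from $\tilde O(\tau d)+O(\sigma^2/(\mu\epsilon))$ samples, where $\sigma^2$ is the gradient variance at the optimum. The ambient dimension does not appear, and the condition number enters only through logarithms. No continuity or stability of the Hessian is assumed.

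Both terms are necessary. In particular, a method that examines each sample at a bounded number of points needs $\Omega(\tau d)$ samples in the worst case, even if it receives full Hessians. For sub-Gaussian noise, the second term can be replaced, up to logarithms, by $(W/\epsilon)^2$, where $W$ is the Gaussian width of the $\epsilon$-sublevel set. Under Gaussian noise we prove a matching local minimax lower bound around every objective. The results count samples and gradients, and their constants are large.

## 1. Introduction

Stochastic gradient descent (SGD) pays two costs on a strongly convex problem. The first is statistical: enough samples must be seen to average out the noise. The second is a burn-in proportional to the condition number, which can be far larger. Stochastic second-order methods aim to remove the second cost without increasing the first.

SketchySGD, due to Frangella, Rathore, Zhao, and Udell [1], identifies two quantities that might replace the condition number. The *effective dimension* $d$ counts the directions of large curvature. The *dissimilarity* $\tau$ measures how far the curvature of one sample can exceed the mean curvature. For a quadratic objective, $\tilde O(\tau d)$ sample Hessian-vector products give a preconditioner that removes the condition number.

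Beyond quadratics, the analysis in [1] and its successor [2] also needs *quadratic regularity*: the Hessian at one point must describe the function at every other point. The regularity constants can be as large as the condition number. Known lower bounds for Newton-type methods led the authors of [1] to observe that a global improvement beyond quadratics requires some restriction of the function class.

We show that bounded effective dimension and bounded dissimilarity are already a sufficient restriction. With only logarithmic dependence on smoothness, general convex losses can be minimized at the evaluation cost that [1] obtains for quadratics. The large eigenvalues may appear and disappear, and their eigenvectors may turn arbitrarily. The individual losses need not be differentiable.

The method does not estimate a Hessian. It cuts a Gaussian measure by halfspaces. A change of variables shows that small effective dimension limits the number of cuts to $\tilde O(d)$ per stage. A variance-reduced gradient makes each cut cost $\tilde O(\tau)$ samples, so that the statistical cost is paid once per stage instead of once per cut.

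### 1.1. AnchorCut

We consider

$$
\text{minimize}\quad F(w)=\mathbb E_i F_i(w),\qquad F_i(w)=f_i(w)+\frac\mu2\|w\|^2,\qquad w\in\mathbb R^p, \tag{1.1}
$$

where $\mu>0$, each $f_i$ is convex, and indices $i$ are drawn independently from an unknown distribution. A subscript $S$ denotes an average over a batch $S$. Every batch is fresh.

**Algorithm 1.1 (AnchorCut).**

*Input:* initialization $w_0$, initial level $\Delta$, number of stages $J$, damping $\zeta$, number of cuts $k$, batch size $b$, and anchor batch sizes $n_0,\dots,n_{J-1}$.

For $j=0,\dots,J-1$:

1. Set $x_0=w_j$, $\ell_j=4^{-j}\Delta$, $R=\sqrt{\ell_j/\mu}$, $s^2=2R^2/k$, and $P_1=\mathbb R^p$.
2. Draw a batch $S_0$ of size $n_j$ and compute the anchor gradient $g_0=\nabla F_{S_0}(x_0)$.
3. For $t=1,\dots,k$, let $x_t$ be the mean of $\mathcal N(x_0,s^2I)$ conditioned on $P_t$. Draw a batch $S_t$ of size $b$ and set
$$
g_t=(1-\zeta)g_0+\nabla F_{S_t}(x_t)-\nabla F_{S_t}(x_0),\qquad P_{t+1}=P_t\cap\{u:\langle g_t,u-x_t\rangle\le0\}.
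$$
4. Choose a probability vector $\pi\in\mathbb R^k$ that minimizes
$$
\operatorname{gap}(\pi)=\max_{\|u-x_0\|\le R}\ \sum_{t=1}^k\pi_t\langle g_t,x_t-u\rangle .
$$
5. Set $w_{j+1}=x_t$ with probability $\pi_t$.

*Return* $w_J$.

**Contributions.**

1. Under Assumptions 4.1–4.3, we prove that $\tilde O(\tau d)+O(\sigma^2/(\mu\epsilon))$ samples suffice, without quadratic regularity (Theorem 4.8 and Corollary 4.9).
2. We show that the same algorithm adapts to the geometry of the noise. For sub-Gaussian noise, its statistical cost depends only on the $\epsilon$-sublevel set, up to logarithms.
3. We prove that the burn-in $\tau d$ is necessary for methods that examine each sample at a bounded number of points (Theorem 4.10).
4. We prove a local minimax lower bound for Gaussian noise that matches the refined statistical cost up to logarithms (Theorem 4.11).

### 1.2. Roadmap

Section 2 discusses implementation and sets the hyperparameters. Section 3 reviews earlier work. Section 4 states the results and proves the main theorem. The remaining proofs are in Appendix A.

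### 1.3. Notation

Write $f=\mathbb E f_i$ and $H=\nabla^2f$. Let $w_\star$ minimize $F$, and put $F_\star=F(w_\star)$. The effective dimension of a positive semidefinite matrix is $d^\mu_{\rm eff}(H)=\operatorname{tr}(H(H+\mu I)^{-1})$.

The sublevel sets and Bregman divergences are

$$
K_\ell=\{w:F(w)-F_\star\le\ell\},\qquad B_i(u,v)=F_i(u)-F_i(v)-\langle\nabla F_i(v),u-v\rangle,\qquad B=\mathbb E B_i .
$$

We measure progress by

$$
D(x)=\langle\nabla F(x),x-w_\star\rangle=B(x,w_\star)+B(w_\star,x),
$$

which is at least $F(x)-F_\star$ and at least $\mu\|x-w_\star\|^2$.

We split a sample gradient as $\nabla F_i(x)=\xi_i+a_i(x)$, where $\xi_i=\nabla F_i(w_\star)$. Thus $\mathbb E\xi_i=0$ and $\mathbb E a_i(x)=\nabla F(x)$. Set $\sigma^2=\mathbb E\|\xi_i\|^2$. Expanding the definitions gives the three-point identity

$$
\langle a_i(x),y-w_\star\rangle=B_i(w_\star,x)+B_i(y,w_\star)-B_i(y,x). \tag{1.2}
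$$

The measure $\mathcal N(0,s^2I)$ is denoted by $\gamma_s$. The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides powers of logarithms of $d$, $1+L/\mu$, and $\Delta/\epsilon$, where $L$ is the smoothness constant of $f$.

## 2. AnchorCut: implementation and hyperparameter selection

**Gradient oracle.** A sample in $S_0$ is evaluated at one point, and a sample in $S_t$ is evaluated at two. It is then discarded. Function values and Hessians are never used.

**Computing the centers.** The conditioned Gaussian is a product of an untouched Gaussian and a log-concave measure on $\operatorname{span}(g_1,\dots,g_{t-1})$. Finding $x_t$ is therefore a problem in fewer than $k$ dimensions, and a stage stores $O(k)$ vectors in $\mathbb R^p$.

A halfspace whose boundary passes through the mean of a log-concave distribution has mass at least $1/e$ [11]. Our proofs use only that a cut with $g_t\ne0$ keeps at most $2/3$ of the mass. This leaves room for approximate means computed by random walks [10, 11]. We state the results for exact means and do not count arithmetic.

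**Selecting the next anchor.** Step 4 is a convex program in $k$ variables, since

$$
\operatorname{gap}(\pi)=\sum_t\pi_t\langle g_t,x_t-x_0\rangle+R\Big\|\sum_t\pi_tg_t\Big\|.
$$

Step 5 samples a point instead of averaging because an anchor needs a small value of $D$, and $D$ need not be convex.

**Hyperparameters.** Given $\epsilon$ and the bounds $\tau,d,L,\Delta$ of Section 4.1, set

$$
J=\lceil\log_4(\Delta/\epsilon)\rceil,\qquad \zeta=\frac1{1040J},\qquad \Gamma=d\,\big(1+\log(1+L/\mu)\big).
$$

Let $k$ be the least positive integer with $k\ge24000\,\Gamma\zeta^{-2}\log^2(2k)$, and put

$$
b=\big\lceil10\tau\zeta^{-2}\log(12k/\zeta)\big\rceil,\qquad n_{\min}=\big\lceil64\tau k\zeta^{-2}\big\rceil\ge b .
$$

The burn-in is

$$
N_0=J(n_{\min}+kb+1)=O\big(\tau\Gamma J^5\log^3(2\Gamma J)\big)=\tilde O(\tau d).
$$

With a budget of $N_0+N_1$ samples, use

$$
n_j=n_{\min}+\Big\lceil\frac{N_1}2\Big(2^{j-J}+\frac1J\Big)\Big\rceil . \tag{2.1}
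$$

This schedule stays within the budget and requires no knowledge of the noise at the optimum.

## 3. Comparison to previous work

**Stochastic second-order methods.** The closest works are SketchySGD [1] and PROMISE [2]. Their global guarantees for nonquadratic objectives depend polynomially on quadratic regularity constants. Liu et al. [8] exploit spectral decay with exact gradients, and assume a Lipschitz Hessian beyond quadratics. Marteau-Ferey et al. [7] obtain statistical rates in terms of effective dimension for empirical risk minimization under generalized self-concordance.

**One-pass methods.** SGD and its minibatch accelerations have a sample burn-in of order $L_{\max}/\mu$, where $L_{\max}$ bounds the smoothness of the individual losses [3, 4]. Streaming SVRG [5] and ROOT-SGD [6] attain sharp leading statistical terms. These results assume regularity of the Hessian and have a burn-in polynomial in the condition number.

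**Cutting-plane methods.** The center-of-gravity method [9] replaces the condition number by the ambient dimension. Its standard stochastic versions estimate every cut separately, which multiplies the statistical cost by the number of cuts [13, 15]. Marsden et al. [14] remove this factor under an isotropy condition on the noise. Gladin [16] adapts the working dimension to the directions found in the observed gradients.

**Table 3.1.** Sample gradients and Hessian-vector products needed for accuracy $\epsilon$, up to logarithms. Here $\sigma_\infty^2$ bounds the gradient variance at every query point. SketchySGD is shown with its regularization $\rho$ equal to $\mu$.

| Method | Objectives | Evaluations |
|---|---|---|
| SGD [3, 4] | Smooth convex losses | $L_{\max}/\mu+\sigma^2/(\mu\epsilon)$ |
| Minibatch cutting planes | Convex | $p+p\,\sigma_\infty^2/(\mu\epsilon)$ |
| SketchySGD [1] | Quadratic | $\tau d+\sigma^2/(\mu\epsilon)$ |
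| AnchorCut | Assumptions 4.1–4.3 | $\tau d+\sigma^2/(\mu\epsilon)$ |

**Sources of the techniques.** Step 4 computes an accuracy certificate in the sense of Nemirovski, Onn, and Rothblum [12]. The gradient estimator is a damped form of SVRG [17, 5], and our use of Bregman divergences is related to statistical preconditioning [18]. The Gaussian change of variables is familiar from transport proofs of Gaussian inequalities [19]. The uniform bound for the anchor uses the PAC-Bayesian method [20].

The burn-in lower bound uses a maximum of hidden coordinates, in the tradition of [23], with a disclosure argument close to [15, Lemma 3.1]. Local minimax formulations for convex optimization appear in [22].

## 4. Theory

### 4.1. Assumptions

**Assumption 4.1 (Convexity and smoothness).** Each $f_i:\mathbb R^p\to\mathbb R$ is convex, and $\nabla f_i$ is a fixed measurable choice of subgradient. Each $f_i(w)$ is integrable, and $f$ has an $L$-Lipschitz gradient.

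It follows that $\mathbb E\nabla f_i=\nabla f$ and that $H$ exists almost everywhere.

**Assumption 4.2 (Effective dimension).** For some $d\ge1$, we have $d^\mu_{\rm eff}(H(w))\le d$ for almost every $w\in\mathbb R^p$.

**Assumption 4.3 (Dissimilarity).** The initial level satisfies $\Delta\ge D(w_0)$ and $\Delta>\epsilon$. For some $\tau\ge1$,

$$
B_i(u,v)\le\tau\,\big(B(u,v)+\epsilon\big)\qquad\text{for all }i\text{ and all }u,v\in K_\Delta .
$$

For twice continuously differentiable losses, the $\rho$-dissimilarity of [1] at $w$ is the least $\tau^\rho$ with

$$
\nabla^2f_i(w)+\rho I\preceq\tau^\rho\,(H(w)+\rho I)\qquad\text{for all }i.
$$

If $\tau^\mu\le\tau$ on $K_\Delta$, integration along segments gives $B_i\le\tau B$ there. Thus Assumption 4.3 is weaker than bounded $\mu$-dissimilarity.

Assumptions 4.1–4.3 and the hyperparameters of Section 2 are in force in Sections 4.2–4.4.

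### 4.2. Effective dimension and Gaussian measure

The next proposition takes the place of a preconditioner. It supplies one seminorm that controls sample gradients at every point. The algorithm never computes this seminorm.

**Proposition 4.4 (A comparison measure).** Let $\ell\in[\epsilon,\Delta]$ and $s_0^2=\ell/(\mu(6\Gamma+5))$. There is a closed symmetric convex set $A$ with $\gamma_{s_0}(A)\ge e^{-2\Gamma-1}$ and the following properties. Let $\nu$ be $\gamma_{s_0}$ conditioned on $A$, and define $|v|_\nu=\mathbb E_{\delta\sim\nu}|\langle v,\delta\rangle|$.

1. For every $v$ there is $\delta_v$ with $|v|_\nu=\langle v,\delta_v\rangle$, $w_\star+\delta_v\in K_\ell$, and $\mu\|\delta_v\|^2\le\ell$.
2. For every $v$ and $r\ge1$, we have $\nu\{\delta:|\langle v,\delta\rangle|>3r|v|_\nu\}\le e^{-r}$.
3. There are numbers $Y_i\in[0,2\tau\ell]$ with $\mathbb EY_i\le\ell$ such that
$$
|a_i(x)|_\nu\le B_i(w_\star,x)+Y_i\qquad\text{for all }x\in\mathbb R^p .
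$$

The proof is in Appendix A.1. In a stage with level $\ell$, the choice of $k$ gives

$$
\theta:=\frac s{s_0}=\sqrt{\frac{2(6\Gamma+5)}k}\le\frac{\zeta}{33\log(2k)}. \tag{4.1}
$$

A large set of harmless perturbations forces a small certificate gap.

**Lemma 4.5 (Cuts produce a certificate).** Consider any outcome of a stage with $\|x_0-w_\star\|\le R$. Let $\alpha\ge0$. Suppose that a symmetric set $E$ satisfies $\gamma_s(E)\ge e^{-k/8}$ and

$$
2\langle g_t,\delta\rangle\le\langle g_t,x_t-w_\star\rangle+\alpha\qquad\text{for all }\delta\in E,\ 1\le t\le k .
$$

Then $\min_\pi\operatorname{gap}(\pi)\le\alpha$.

The proof is in Appendix A.2. The lemma is deterministic, so $E$ may depend on the entire stage.

### 4.3. Controlling the stochastic gradients

**Lemma 4.6 (Fresh batches).** Suppose that $0\le X_i\le\tau M$ and $\mathbb EX_i\le M$. For a fresh batch $S$ of size at least $b$,

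$$
\mathbb P\big(|X_S-\mathbb EX_i|>\zeta M/2\big)\le\zeta/(6k).
$$

*Proof.* The variance of $X_i$ is at most $\tau M^2$. Bernstein's inequality bounds the probability by $2\exp(-b\zeta^2/(10\tau))\le\zeta/(6k)$. ∎

The lemma applies to $X_i=B_i(u,v)$ with $M=B(u,v)+\ell$ whenever $u,v\in K_\Delta$ and $\ell\ge\epsilon$. It also applies to $X_i=Y_i$ with $M=2\ell$.

All queries in a stage depend on the anchor batch. For that batch we need a uniform bound.

**Proposition 4.7 (The anchor batch).** Let $\ell\in[\epsilon,\Delta]$, let $D(x_0)\le\ell$, and let $S_0$ be a fresh batch of size at least $n_{\min}$. With probability at least $1-\zeta$, the following implication holds. If $B_{S_0}(w_\star,x_0)+Y_{S_0}\le4\ell$, then

$$
\langle\nabla F(x_0)-a_{S_0}(x_0),\,y-w_\star\rangle\le\frac\zeta2\big(B(y,x_0)+5\ell\big)\qquad\text{for all }y\in K_\ell . \tag{4.2}
$$

The proof is in Appendix A.3. The term $B(y,x_0)$ can be much larger than $\ell$, for example when $x_0$ lies on a steep wall next to a flat region. The factor $1-\zeta$ in the algorithm is there to cancel this term.

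### 4.4. Convergence of AnchorCut

For a batch $S$ of size $n$, define the local noise width

$$
\omega_n(\ell)=\mathbb E\sup_{w\in K_\ell}|\langle\xi_S,w-w_\star\rangle| .
$$

**Theorem 4.8 (AnchorCut convergence).** Under Assumptions 4.1–4.3, run Algorithm 1.1 with $J,\zeta,k,b$ from Section 2 and any anchor sizes $n_j\ge n_{\min}$. Then

$$
\mathbb P\big(F(w_J)-F_\star>\epsilon\big)\le\frac18+16\sum_{j=0}^{J-1}\frac{\omega_{n_j}(\ell_j)}{\ell_j}.
$$

The proof is in Section 4.7. For a positive semidefinite matrix $\Sigma$, define the Gaussian width

$$
W_\Sigma(\epsilon)=\mathbb E_{Z\sim\mathcal N(0,\Sigma)}\sup_{w\in K_\epsilon}\langle Z,w-w_\star\rangle .
$$

**Corollary 4.9 (Sample complexity).** Under Assumptions 4.1–4.3, run AnchorCut with schedule (2.1). It uses at most $N_0+N_1$ samples, where $N_0=\tilde O(\tau d)$. It returns an $\epsilon$-suboptimal point with probability at least $3/4$ in each of the following cases.

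1. $N_1\ge C\sigma^2/(\mu\epsilon)$.
2. For some $M\succ0$ we have $F(w)-F_\star\ge\frac12(w-w_\star)^TM(w-w_\star)$ on $K_\Delta$, and $N_1\ge C\operatorname{tr}(M^{-1}\mathbb E\xi_i\xi_i^T)/\epsilon$.
3. The noise satisfies $\mathbb Ee^{\langle v,\xi_i\rangle}\le e^{v^T\Sigma v/2}$ for all $v$, and $N_1\ge CJ^3\,(W_\Sigma(\epsilon)/\epsilon)^2$.

**Discussion.** Case 1 keeps the statistical term of SGD and replaces its burn-in by $\tilde O(\tau d)$. For a quadratic, case 2 with $M=\nabla^2F$ gives the classical asymptotic statistical term up to a constant. Case 3 needs no quadratic model of $F$ at any scale.

The proof also covers an average of $m$ losses with an exact anchor gradient. In that case $\xi_{S_0}=0$, and all estimates involving $S_0$ hold surely. The method then succeeds with probability at least $7/8$ using $J(m+2kb)=\tilde O(m+\tau d)$ gradients.

### 4.5. Lower bounds

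A *$q$-point method* is a randomized algorithm that examines each sample at no more than $q$ adaptively chosen points. At each point it receives the germ of the loss, and hence its value and all derivatives that exist. AnchorCut is a two-point method. SGD, SketchySGD, and subsampled Newton methods are one-point methods when they use fresh batches and no line search.

**Theorem 4.10 (The burn-in is necessary).** Let $d,q\ge1$ be integers, let $\tau\ge1$, and set $\epsilon=1/100$. There is a family of problems satisfying Assumptions 4.1–4.3, with

$$
L/\mu=10^4\tau d^4,\qquad\Delta=\sqrt d,\qquad\sigma^2\le\mu\epsilon,
$$

such that every $q$-point method using at most $\tau d/(1000q)$ samples succeeds with probability less than $1/4$ on some member of the family.

The next theorem applies to all estimators, including those that see each sample function in full.

**Theorem 4.11 (Local minimax lower bound).** Fix a finite convex $f$, numbers $\mu,\epsilon>0$, and $\Sigma\succeq0$. Let $W_\Sigma$ be the width for $F=f+\frac\mu2\|\cdot\|^2$. For $u\in\mathbb R^p$, consider the losses

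$$
f_i^u(w)=f(w)-\langle u+Z_i,w\rangle,\qquad Z_i\sim\mathcal N(0,\Sigma).
$$

Suppose that $1\le N\le c\,(W_\Sigma(\epsilon)/\epsilon)^2$, and draw $u\sim\mathcal N(0,\Sigma/(800^2N))$. Then every estimator based on $N$ samples returns an $\epsilon$-minimizer of $F-\langle u,\cdot\rangle$ with probability at most $3/5$.

The proofs are in Appendices A.4 and A.5.

**Discussion.** Taking $f=0$ and $p=1$ in Theorem 4.11 recovers the classical bound $\Omega(\sigma^2/(\mu\epsilon))$. Together with Theorem 4.10, this shows that case 1 of Corollary 4.9 is optimal up to logarithms among methods with bounded $q$. In this model, full sample Hessians improve the worst-case sample count over two gradients by at most logarithmic factors.

The problems in Theorem 4.11 have the same Hessians as $F$ and have dissimilarity one. As with other local minimax bounds, the theorem concerns small perturbations of $F$. It does not exclude an estimator tailored to $F$ alone.

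### 4.6. When does AnchorCut improve over SGD?

The burn-in bound improves when $\tau d$ is smaller than $L_{\max}/\mu$ by more than the logarithmic factors. Quadratic regularity may fail badly in this regime. For example, take a one-dimensional Huber loss with curvature $L$ and add linear noise. Then $\tau=d=1$, while the curvature of $F$ switches between $\mu$ and $L+\mu$.

If bounds $\tau^\rho$ and $d^\rho$ are known only at a level $\rho\ge\mu$, the assumptions hold with $\tau=(\rho/\mu)\tau^\rho$ and $d=(\rho/\mu)d^\rho$. The dependence on $L$ remains logarithmic. We do not claim that this dependence on $\rho/\mu$ is optimal.

Bounded noise also implies Assumption 4.3. Suppose that $\|\nabla f_i-\nabla f\|\le\bar\sigma$ on $K_\Delta$. Integration along a segment and strong convexity give

$$
B_i(u,v)\le B(u,v)+2\bar\sigma\|u-v\|\le\Big(1+\bar\sigma\sqrt{\tfrac2{\mu\epsilon}}\Big)\big(B(u,v)+\epsilon\big).
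$$

The sample complexity is then

$$
\tilde O\Big(d+\frac{d\,\bar\sigma}{\sqrt{\mu\epsilon}}\Big)+O\Big(\frac{\bar\sigma^2}{\mu\epsilon}\Big).
$$

Even when $d=p$, this improves the cost $p\bar\sigma^2/(\mu\epsilon)$ of estimating every cut separately. The improvement uses convex samples and two evaluations per sample.

### 4.7. Proofs of Theorem 4.8 and Corollary 4.9

**Proof of Theorem 4.8.** Fix a stage with level $\ell\in[\epsilon,\Delta]$ and anchor size $n$. Condition on the past, and suppose that $D(x_0)\le\ell$. We will show that the output $x^+$ satisfies

$$
\mathbb P\big(D(x^+)>\ell/4\big)\le130\zeta+16\,\omega_n(\ell)/\ell. \tag{4.3}
$$

The theorem follows by summing over the first stage that fails, since $130\zeta J=1/8$ and $4^{-J}\Delta\le\epsilon$.

*Step 1: a good event.* Take $A,\nu,Y_i$ from Proposition 4.4. If $x_t\in K_\ell$, put $y_t=x_t$. Otherwise let $y_t$ be the point of the segment $[w_\star,x_t]$ with $F(y_t)-F_\star=\ell$. In either case, $y_t$ is determined before $S_t$ is drawn.

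For each $t\ge1$, apply Lemma 4.6 to the averages over $S_t$ of

$$
B_i(y_t,x_0),\qquad B_i(w_\star,y_t),\qquad B_i(w_\star,x_0),\qquad Y_i.
$$

Apply it also to the averages over $S_0$ of the last two quantities. There are at most $6k$ applications. With probability at least $1-2\zeta$, all of these estimates hold together with the implication in Proposition 4.7. We work on this event. Since $B(w_\star,x_0)\le\ell$, we have

$$
B_{S_t}(w_\star,x_0)\le2\ell,\qquad Y_{S_t}\le2\ell\qquad(0\le t\le k). \tag{4.4}
$$

In particular, (4.2) holds. Set

$$
\Omega=\sup_{w\in K_\ell}|\langle\xi_{S_0},w-w_\star\rangle|,\qquad\eta=7\zeta\ell+\Omega .
$$

For now, assume that $\eta\le\ell/2$.

*Step 2: the margin of a cut at the optimum.* Define

$$
G_t(y)=(1-\zeta)\langle g_0,y-w_\star\rangle+B_{S_t}(y,x_0)-B_{S_t}(w_\star,x_0),\qquad T_t=B_{S_t}(w_\star,x_t)\ge0.
$$

The function $G_t$ is convex and vanishes at $w_\star$. Two applications of (1.2) give

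$$
\langle g_t,x_t-w_\star\rangle=G_t(x_t)+T_t.
$$

Write $P=B(y_t,x_0)$, $\beta=B(w_\star,x_0)\le\ell$, and $\phi=B(y_t,w_\star)\le\ell$. By (1.2), we have $\langle\nabla F(x_0),y_t-w_\star\rangle=\beta+\phi-P$. Use $g_0=\xi_{S_0}+a_{S_0}(x_0)$, inequality (4.2), and the batch estimates to obtain

$$
\begin{aligned}
G_t(y_t)\ge{}&-\Omega+(1-\zeta)(\beta+\phi-P)-\tfrac\zeta2(P+5\ell)\\
&+P-\tfrac\zeta2(P+\ell)-\beta-\tfrac\zeta2(\beta+\ell)\\
\ge{}&\ \phi-6\zeta\ell-\Omega .
\end{aligned}
$$

All terms containing $P$ have cancelled.

If $x_t\in K_\ell$, then $y_t=x_t$, and the batch estimate gives $T_t\ge\frac12B(w_\star,x_t)-\frac12\zeta\ell$. Hence $G_t(x_t)\ge-\eta$ and $G_t(x_t)+T_t\ge D(x_t)/2-\eta$.

If $x_t\notin K_\ell$, then $G_t(y_t)\ge\ell-\eta\ge\ell/2$. Convexity along the ray from $w_\star$ gives $G_t(x_t)\ge\ell/2$.

In both cases,

$$
\langle g_t,x_t-w_\star\rangle\ge T_t-\eta,\qquad
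\langle g_t,x_t-w_\star\rangle\ge\frac\ell8\,\mathbf 1\{D(x_t)>\ell/4\}-\eta. \tag{4.5}
$$

*Step 3: harmless perturbations.* We have

$$
g_t=(1-\zeta)\big(\xi_{S_0}+a_{S_0}(x_0)\big)+a_{S_t}(x_t)-a_{S_t}(x_0).
$$

Parts 1 and 3 of Proposition 4.4, together with (4.4), give

$$
|g_t|_\nu\le\Omega+4\ell+(T_t+2\ell)+4\ell\le T_t+11\ell.
$$

Define the symmetric set

$$
A'=\{\delta\in A:\ |\langle g_t,\delta\rangle|\le3\log(2k)\,|g_t|_\nu\text{ for }1\le t\le k\}.
$$

Part 2 of the proposition and a union bound give $\nu(A')\ge1/2$. Thus $E=\theta A'$ satisfies

$$
\gamma_s(E)=\gamma_{s_0}(A')\ge\tfrac12e^{-2\Gamma-1}\ge e^{-k/8}.
$$

For $\delta\in E$, inequalities (4.1) and (4.5) yield

$$
2\langle g_t,\delta\rangle\le\frac{2\zeta}{11}(T_t+11\ell)\le\langle g_t,x_t-w_\star\rangle+\eta+2\zeta\ell .
$$

*Step 4: the certificate.* Since $D(x_0)\le\ell$, we have $\|x_0-w_\star\|\le R$. Lemma 4.5 gives $\operatorname{gap}(\pi)\le\eta+2\zeta\ell$. Evaluate the gap at $u=w_\star$ and use the second inequality in (4.5):

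$$
\sum_{t:\,D(x_t)>\ell/4}\pi_t\le\frac{16(\eta+\zeta\ell)}\ell=128\zeta+\frac{16\,\Omega}\ell.
$$

If $\eta>\ell/2$, this inequality holds trivially. Take expectations, use $\mathbb E\Omega=\omega_n(\ell)$, and add the probability $2\zeta$ from Step 1. This proves (4.3). ∎

**Proof of Corollary 4.9.** Case 1 is case 2 with $M=\mu I$. In case 2, let $V=\operatorname{tr}(M^{-1}\mathbb E\xi_i\xi_i^T)$. Cauchy–Schwarz gives $\omega_n(\ell)\le\sqrt{2\ell V/n}$. The claim is immediate if $V=0$. Otherwise, $n_j\ge2^{j-J-1}N_1$ and $\ell_j\ge4^{J-1-j}\epsilon$ imply

$$
\sum_j\frac{\omega_{n_j}(\ell_j)}{\ell_j}\le4\sqrt{\frac V{N_1\epsilon}}\sum_j2^{-(J-j)/2}\le10\sqrt{\frac V{N_1\epsilon}} .
$$

In case 3, the process $w\mapsto\sqrt n\langle\xi_S,w-w_\star\rangle$ has sub-Gaussian increments in the metric of the Gaussian process defining $W_\Sigma$. Talagrand's comparison theorem [21, Section 8.6] bounds the expected supremum of such a process by an absolute constant times the Gaussian one. Applying it to both signs gives $\omega_n(\epsilon)\le CW_\Sigma(\epsilon)/\sqrt n$.

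By convexity, $K_\ell-w_\star\subseteq(\ell/\epsilon)(K_\epsilon-w_\star)$ for $\ell\ge\epsilon$. Hence $\omega_n(\ell)/\ell\le\omega_n(\epsilon)/\epsilon$. Since $n_j\ge N_1/(2J)$, the stated bound on $N_1$ makes each summand at most $1/(128J)$.

In every case the sum is at most $1/128$, and Theorem 4.8 applies. ∎

## 5. Conclusion

For regularized convex problems with a smooth mean loss, effective dimension and dissimilarity determine the worst-case burn-in up to logarithms, among methods that examine each sample at a bounded number of points. Quadratic regularity is unnecessary, and the statistical cost can be added to the burn-in instead of being multiplied by the dimension.

AnchorCut has large constants and requires means of truncated Gaussians. We have not tested it numerically. Three questions remain: whether a cheaper update has the same guarantee, whether one gradient per sample suffices, and what the optimal burn-in is when $\tau$ and $d$ are measured at a level $\rho\gg\mu$.

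## Appendix A. Proofs not appearing in the main paper

### A.1. Proof of Proposition 4.4

For $0\le x\le L/\mu$,

$$
\log(1+x)\le\frac{x}{1+x}\big(1+\log(1+L/\mu)\big).
$$

Assumption 4.2 therefore gives $\log\det(I+H/\mu)\le\Gamma$ almost everywhere. Define

$$
Q_i(\delta)=f_i(w_\star+\delta)+f_i(w_\star-\delta)-2f_i(w_\star),\qquad Q=\mathbb EQ_i,\qquad\varphi(z)=\frac{Q(s_0z)}{\mu s_0^2}.
$$

The function $\varphi$ is even, convex, and nonnegative. It vanishes at zero and has a Lipschitz gradient. For positive semidefinite matrices, $\det(I+M_1+M_2)\le\det(I+M_1)\det(I+M_2)$. Hence $\det(I+\nabla^2\varphi)\le e^{2\Gamma}$ almost everywhere.

The map $z\mapsto z+\nabla\varphi(z)$ is Lipschitz and strongly monotone, so it is a bi-Lipschitz bijection of $\mathbb R^p$. Changing variables in the standard Gaussian integral gives

$$
1=\mathbb E_{z\sim\gamma_1}\Big[e^{-\langle z,\nabla\varphi(z)\rangle-\|\nabla\varphi(z)\|^2/2}\det\big(I+\nabla^2\varphi(z)\big)\Big]\le e^{2\Gamma}\,\mathbb Ee^{-\varphi(z)}.
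$$

The inequality uses $\langle z,\nabla\varphi(z)\rangle\ge\varphi(z)$. It follows that

$$
\gamma_1\{\varphi\le2\Gamma+1\}\ge e^{-2\Gamma}-e^{-2\Gamma-1}\ge e^{-2\Gamma-1}.
$$

Take $A=\{\delta:Q(\delta)\le\mu s_0^2(2\Gamma+1)\}$. It has the required measure, and $Q\le\ell/3$ on $A$.

*Part 1.* Put $\delta_0=0$. For $v\ne0$, let $A_v=A\cap\{\langle v,\delta\rangle\ge0\}$, and let $\delta_v$ be the mean of $\gamma_{s_0}$ conditioned on $A_v$. Symmetry gives $|v|_\nu=\langle v,\delta_v\rangle$, and convexity gives $\delta_v\in A$. By Jensen's inequality,

$$
e^{\|\delta_v\|^2/s_0^2}\le\mathbb E\big[e^{\langle\delta_v,\delta\rangle/s_0^2}\mid A_v\big]\le\frac{e^{\|\delta_v\|^2/(2s_0^2)}}{\gamma_{s_0}(A_v)}.
$$

Thus $\|\delta_v\|^2\le s_0^2(4\Gamma+4)\le\ell/\mu$. Moreover,

$$
F(w_\star+\delta_v)+F(w_\star-\delta_v)-2F_\star=Q(\delta_v)+\mu\|\delta_v\|^2\le\mu s_0^2(6\Gamma+5)=\ell,
$$

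so $w_\star+\delta_v\in K_\ell$.

*Part 2.* For $v\ne0$, the variable $\langle v,\delta\rangle$ is symmetric and log-concave under $\nu$. The function $r\mapsto\nu\{|\langle v,\delta\rangle|>3r|v|_\nu\}$ is therefore log-concave on $[0,\infty)$. It equals one at zero and is at most $1/3$ at one, by Markov's inequality. Hence it is at most $3^{-r}$ for $r\ge1$.

*Part 3.* Apply part 1 with $v=a_i(x)$. Identity (1.2) and Assumption 4.3 give

$$
|a_i(x)|_\nu\le B_i(w_\star,x)+B_i(w_\star+\delta_v,w_\star)\le B_i(w_\star,x)+2\tau\ell.
$$

For a second bound, apply the three-point identity to $f_i$ at $w_\star\pm\delta$:

$$
|\langle\nabla f_i(x)-\nabla f_i(w_\star),\delta\rangle|\le B_i(w_\star,x)-\tfrac\mu2\|x-w_\star\|^2+Q_i(\delta).
$$

Part 1 and Young's inequality give $\mu|x-w_\star|_\nu\le\frac\mu2\|x-w_\star\|^2+\ell/2$. Therefore

$$
|a_i(x)|_\nu\le B_i(w_\star,x)+\mathbb E_\nu Q_i+\ell/2.
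$$

Set $Y_i=\min\{2\tau\ell,\ \mathbb E_\nu Q_i+\ell/2\}$. Its mean is at most $\ell/3+\ell/2\le\ell$. ∎

### A.2. Proof of Lemma 4.5

Suppose that the minimum gap exceeds $\alpha$. By the minimax theorem, some $u$ with $\|u-x_0\|\le R$ satisfies $\langle g_t,x_t-u\rangle>\alpha$ for every $t$. In particular, every $g_t$ is nonzero, so $P_{k+1}$ has $\mathcal N(x_0,s^2I)$-measure at most $(2/3)^k$.

Let $v=(u+w_\star)/2$. For $\delta\in E$,

$$
2\langle g_t,v+\delta-x_t\rangle=2\langle g_t,\delta\rangle-\langle g_t,x_t-w_\star\rangle-\langle g_t,x_t-u\rangle<0.
$$

Thus $v+E\subseteq P_{k+1}$. Since $E$ is symmetric, its translate has measure

$$
e^{-\|v-x_0\|^2/(2s^2)}\int_E\cosh\frac{\langle v-x_0,\delta\rangle}{s^2}\,d\gamma_s(\delta)\ge e^{-k/4}e^{-k/8}>(2/3)^k.
$$

This is a contradiction. ∎

### A.3. Proof of Proposition 4.7

Write $a_i=a_i(x_0)$ and $n=|S_0|$. Let $h_i(v)$ be $\langle a_i,v\rangle/(\tau\ell)$ clipped to $[-1,1]$, and put $h=\mathbb Eh_i$ and $\lambda=\zeta/8$.

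The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives, for every fixed $v$,

$$
\mathbb E\exp\Big(\lambda n\big(h(v)-h_{S_0}(v)\big)-\lambda^2n\,\mathbb E_i|h_i(v)|\Big)\le1.
$$

Integrate over $v\sim\gamma_s$, apply Markov's inequality, and use the variational formula for relative entropy. With probability at least $1-\zeta$, every probability measure $\mathcal Q$ satisfies

$$
\mathbb E_{\mathcal Q}(h-h_{S_0})\le\lambda\,\mathbb E_{\mathcal Q}\mathbb E_i|h_i|+\frac{\mathrm{KL}(\mathcal Q\,\|\,\gamma_s)+\log(1/\zeta)}{\lambda n}. \tag{A.1}
$$

Given $y\in K_\ell$, set

$$
u=\frac{\ell\,(y-w_\star)}{B(y,x_0)+5\ell}.
$$

Strong convexity gives $\|u\|\le R$. Identity (1.2) and Assumption 4.3 give

$$
|\langle a_i,u\rangle|\le\tau\ell,\qquad\mathbb E|\langle a_i,u\rangle|\le\ell.
$$

In particular, no clipping occurs at $u$.

Let $\mathcal Q$ be the law of $u+\theta\delta$ for $\delta\sim\nu$. Since $\nu$ is symmetric,

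$$
\mathrm{KL}(\mathcal Q\,\|\,\gamma_s)=\log\frac1{\gamma_{s_0}(A)}+\frac{\|u\|^2}{2s^2}\le2\Gamma+1+\frac k4\le\frac k2 .
$$

Also $\log(1/\zeta)\le k/2$. Clipping is $1$-Lipschitz, so Proposition 4.4 gives

$$
\tau\ell\;\mathbb E_{v\sim\mathcal Q}|h_i(v)-h_i(u)|\le\theta\big(B_i(w_\star,x_0)+Y_i\big).
$$

The right side has mean at most $2\theta\ell$. Under the hypothesis of the proposition, its average over $S_0$ is at most $4\theta\ell$. Multiplying (A.1) by $\tau\ell$ now gives

$$
\langle\nabla F(x_0)-a_{S_0},u\rangle\le\Big(6\theta+\lambda(1+2\theta)+\frac{\tau k}{\lambda n}\Big)\ell\le\frac{\zeta\ell}2,
$$

because $\theta\le\zeta/33$ and $n\ge64\tau k/\zeta^2$. Rescaling $u$ proves (4.2). ∎

### A.4. Proof of Theorem 4.10

*The family.* Take $p=d$, $w_0=0$, $\mu=1/(100\tau d)$, and $\eta=1/(100d^3)$. For $z\in[-1,1]^d$, let

$$
f(w)=\min_v\Big\{\|v-z\|_\infty+\frac{\|v-w\|^2}{2\eta}\Big\}.
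$$

This function is convex, nonnegative, $1$-Lipschitz, and $(1/\eta)$-smooth. The minimizing $v$ is within distance $\eta$ of $w$, and $f(w)\ge\|w-z\|_\infty-\eta/2$.

Let a sample loss equal $\tau f$ with probability $1/\tau$ and zero otherwise. Then $B_i\le\tau B$, and the effective dimension is at most $d$. Since $F_\star\le F(z)\le\mu d/2\le1/200$, we have $\|w_\star\|^2\le d$. Consequently,

$$
D(0)\le\sqrt d,\qquad\sigma^2=(\tau-1)\mu^2\|w_\star\|^2\le\mu\epsilon.
$$

Every $\epsilon$-suboptimal point is within $1/20$ of $z$ in the maximum norm.

Draw $z$ uniformly. By Markov's inequality, except with probability $1/10$, the method makes at most $T=\lfloor d/100\rfloor$ queries to nonzero losses. Which losses are nonzero is independent of $z$. It therefore suffices to analyze an algorithm making at most $T$ local queries to $f$.

*A disclosure process.* Maintain a set $U$ of hidden coordinates and an interval $I_j$ for each $j\in U$. Initially all coordinates are hidden and $I_j=[-1,1]$. At a query $w$, if $U\ne\emptyset$, do the following.

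1. Disclose the index $j_\star$ and value $z_{j_\star}$ attaining $r=\max_{j\in U}|w_j-z_j|$.
2. Replace every other hidden interval by $I_j\cap[w_j-r,w_j+r]$.
3. Disclose each coordinate whose interval now has length less than one.

Answer the query with the germ of the function defined like $f$, but with the maximum taken over disclosed coordinates only. Conditional on this simulated history, the hidden coordinates are independent and uniform on intervals of length at least one.

The answer is correct unless two of the previously hidden numbers $|w_j-z_j|$ are within $4\eta$ of each other. Indeed, in the absence of such a pair, the two maxima agree on the ball of radius $2\eta$ about $w$. Each hidden number has conditional density at most two. The probability of any such pair during $T$ queries is at most $8Td^2\eta<1/1000$.

*Counting disclosures.* At one query, let $V$ be the product of the ratios of new to old interval lengths in step 2. It is at least the conditional distribution function of $\max_{j\in U}|w_j-z_j|$ evaluated at $r$. That value is uniform on $[0,1]$, so $\mathbb E\log(1/V)\le1$.

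A coordinate disclosed in step 3 has contributed at least $\log2$ to the sum of these logarithms. The expected total number of disclosures is thus at most $T(1+1/\log2)\le d/40$. Some coordinate remains hidden except with probability $1/40$. Conditional on a history with a hidden coordinate, the output locates it within $1/20$ with probability at most $1/10$.

The success probability, averaged over $z$, is at most

$$
\frac1{10}+\frac1{1000}+\frac1{40}+\frac1{10}<\frac14 .
$$

Some fixed $z$ satisfies the same bound. ∎

### A.5. Proof of Theorem 4.11

We use a standard Gaussian fact. If $\mathcal C$ is closed, symmetric, and convex, and a centered Gaussian $Z$ lies in $\mathcal C$ with probability at least $1/10$, then its gauge satisfies

$$
\mathbb E\|Z\|_{\mathcal C}\le20. \tag{A.2}
$$

To verify this, pass to standard Gaussian coordinates. Comparison with slabs shows that $\mathcal C$ contains the ball of radius $1/8$. Gaussian concentration gives $\mathbb E\operatorname{dist}(Z,\mathcal C)\le\sqrt{2\log10}$. Finally, $\|Z\|_{\mathcal C}\le1+8\operatorname{dist}(Z,\mathcal C)$.

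Give the estimator $f$ and all observations $u+Z_i$. Put $a=1/800$ and $t=a/\sqrt{N(1+a^2)}$. Gaussian conditioning gives

$$
u=t(aX+Z),
$$

where $X,Z\sim\mathcal N(0,\Sigma)$, the vector $X$ is determined by the data, and $Z$ is independent of the data. Define

$$
\Psi(v)=\max_w\{\langle v,w-w_\star\rangle-F(w)+F_\star\},\qquad\Phi(v)=\Psi(v)+\Psi(-v).
$$

Both functions are finite, convex, and nonnegative, and both vanish at zero. The error of $w$ on the problem with parameter $v$ is

$$
\operatorname{err}_v(w)=F(w)-F_\star-\langle v,w-w_\star\rangle+\Psi(v).
$$

Let $u_\pm=t(aX\pm Z)$. For every $w$,

$$
\begin{aligned}
\operatorname{err}_{u_+}(w)+\operatorname{err}_{u_-}(w)
&\ge\Psi(u_+)+\Psi(u_-)-2\Psi(taX)\\
&\ge2\Phi(tZ/2)-2\Phi(taX).
\end{aligned} \tag{A.3}
$$

The second inequality uses $2\Psi(\pm tZ/2)\le\Psi(u_\pm)+\Psi(-taX)$.

Let $m$ be a $1/10$-quantile of $\Phi(tZ/2)$, and set $\mathcal C=\{z:\Phi(tz/2)\le m\}$. With probability at least $9/10$, we have $\Phi(tZ/2)\ge m$. By (A.2), with probability at least $9/10$ we have $\|X\|_{\mathcal C}\le200$. In that event $2aX\in\mathcal C/2$, so $\Phi(taX)\le m/2$. Hence the right side of (A.3) is at least $m$ with probability at least $4/5$.

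For $z\in\mathcal C$, the definition of $\Psi$ gives

$$
\frac t2\sup_{w\in K_\epsilon}\langle z,w-w_\star\rangle\le m+\epsilon.
$$

Homogeneity and (A.2) imply $tW_\Sigma(\epsilon)\le40(m+\epsilon)$. If $c$ is small enough, then $tW_\Sigma(\epsilon)>120\epsilon$, and so $m>2\epsilon$.

Thus, with probability at least $4/5$, no point is $\epsilon$-suboptimal for both $u_+$ and $u_-$. Changing the sign of $Z$ preserves its joint distribution with the data. The success probability is therefore at most $1/5+(4/5)/2=3/5$. ∎
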